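# ON THE ALMOST SURE HYPERSTABILITY OF SWITCHED LINEAR SYSTEMS UNDER GENERAL SWITCHING LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract**. A linear plant switches among finitely many parameterizations under a prescribed law, deterministic or random. It is connected to any non-anticipating device that satisfies Popov's inequality on each sample path. We determine exactly which laws keep the state almost surely bounded for all plants whose quadratic storage functions have given decay rates and mutual bounds. The condition is the finiteness of one explicit integral of the hazard of switching, and it needs no Markov or stationarity assumption. For an individual plant with minimal parameterizations, positive definite feedthrough and a positive minimum residence time, we give a necessary and sufficient condition, valid path by path, for the state to be square integrable under all such devices. For positive definite feedthrough, we also find the sharp residence time of parameterizations that are not positive real, when they alternate with a minimal strictly positive real one that is left at a sufficiently small hazard rate.

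## 1. Introduction

Popov's theorem [2] shows that a positive real plant is stable with every feedback device that can deliver only a finite amount of energy. De la Sen, Ibeas and Alonso-Quesada [1] asked which switching laws preserve this property when the plant has several parameterizations. They proposed a minimum residence time for the strictly positive real parameterizations and a maximum residence time for those that are not positive real.

Residence times cannot answer the question. Consider $\dot x=-x+u$, $y=c_\sigma x$, with $c_1=1$ and $c_2=2$. Just before a switch from 1 to 2, a device can raise the state to $a$ at a cost of about $a^2/2$. Just after the switch it can recover about $a^2$. Its energy nearly doubles, however long it had to wait. In particular, parts (i) and (iii) of Theorem 3 in [1] fail as stated; the energy identity (6) of that paper omits the state carried across the switches.

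This device needs to know when the switch will occur. We show that hyperstability is governed by how predictable the law is, and we measure this exactly.

- **Theorem 1** characterizes the laws under which all plants with given storage data are almost surely hyperstable. It covers arbitrary random laws without accumulation of switches, and it allows unstable parameterizations. If the storage functions decay at rate $\alpha>0$ and differ by a factor of at most $\mu>1$, the condition for a law with hazard rate $\lambda(t)$ is
$$\int_0^\infty\Big(\sqrt{\lambda(t)}-\sqrt{\alpha/(\mu-1)}\Big)_+^2dt<\infty\quad\text{almost surely.}$$
- **Theorem 2** treats one plant, assuming minimality, positive definite feedthrough and a positive minimum residence time. It identifies, up to a null set, the event on which every device yields a square integrable state.
- **Theorem 3** gives a valid and sharp form of the maximum residence time of [1]. It assumes positive definite feedthrough and excursions started at a small hazard rate from one minimal strictly positive real parameterization.

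Hespanha [4] showed that slow switching need not recover the gains of the individual parameterizations, and Zhao and Hill [5] gave sufficient conditions through multiple storage functions. Converse passivity theorems for deterministic systems appear in [6, 7]. For random switching, Chatterjee and Liberzon [8] obtained sufficient stability conditions from data like $\alpha$ and $\mu$, and [9] treats residence times with a fixed and a random part. Passivity and gain in the mean for Markov jump systems are studied in [10, 11], and passivity of stochastic differential equations in [12]. We know of no earlier necessary and sufficient condition for almost sure hyperstability under a general random law. Conditions in the mean do not provide one, as Example (c) in Section 4 illustrates.

The method comes from gambling. Popov's inequality says that the device may not exhaust its capital, and proportional reinvestment is Kelly's idea [13]. The integral in Theorem 1 is the counterpart of the condition of Karatzas and Kardaras [14] for the absence of unbounded profit with bounded risk. The Hellinger integral displayed above is familiar from the theory of absolute continuity of point processes [15]. The work here lies in passing between such arguments and a dynamic plant, whose gains are quadratic in the input and which remembers earlier inputs.

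## 2. The closed-loop system

The feed-forward loop is

$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=C_{\sigma(t)}x+D_{\sigma(t)}u,\qquad x(0)=x_0\in\mathbf R^n, \tag{1}$$

with $u,y\in\mathbf R^m$. We use the following conventions.

1) A *switching law* is an adapted, right-continuous process $\sigma$ with values in $\{1,\dots,p\}$ and finitely many switches on bounded intervals. The filtration $(\mathcal F_t)$ satisfies the usual conditions and represents the information available to the device. The law is fixed before the device is chosen. Deterministic laws are included.

2) An *input* is a progressively measurable process with locally square integrable paths. Its *gain* and *energy* on an interval $I$ are
$$g_I=-\int_Iu^Ty\,dt,\qquad e_I=\int_I(|u|^2+|y|^2)\,dt .$$
Thus $|g_I|\le e_I/2$. We write $g_k,e_k$ when $I=[k,k+1]$.

3) A *Popov input* is an input for which, with some constant $\gamma>0$, almost surely
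$$W(t):=\gamma-\int_0^tu^Ty\,ds\ge0\quad\text{for all }t\ge0. \tag{2}$$
Every global solution of the loop of [1] with a non-anticipating device gives a Popov input. Conversely, every Popov input is generated by a lossless device $\dot z=h(t)^Ty$, $u=-h(t)z$: take $z=\sqrt{2W+1}$ and $h=-u/z$.

4) The plant is *hyperstable* under $\sigma$ if $x$ is almost surely bounded for every $x_0$ and every Popov input. The bound may be random. It is *$L^2$-hyperstable* if, in addition, $x\in L^2[0,\infty)$ almost surely. When all $D_i+D_i^T>0$, there are $c,K>0$ with
$$u^Ty\ge c|u|^2-K|x|^2 . \tag{3}$$
For a Popov input, $x\in L^2$ then implies $u,y,\dot x\in L^2$, and hence $x(t)\to0$. In that case $L^2$-hyperstability is asymptotic hyperstability with finite energy.

5) When all $D_i+D_i^T\ge0$, we also use the waves $v=u+y$ and $w=y-u$. Any $v$ can be prescribed, by setting $u=(I+D_\sigma)^{-1}(v-C_\sigma x)$. With $L^2$ norms on the interval considered,
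$$4g=\|w\|^2-\|v\|^2,\qquad 2e=\|w\|^2+\|v\|^2 . \tag{4}$$

6) *Storage data* are numbers $\alpha_i\in\mathbf R$ and $\mu_{ij}>0$ with $\mu_{ii}=1$ and $\mu_{ik}\le\mu_{ij}\mu_{jk}$. Put $\bar\mu=\max\mu_{ij}$. The class $\mathcal C(\alpha,\mu)$ consists of the plants, of any dimensions, that admit functions $V_i(x)=\frac12x^TP_ix$, $P_i>0$, with
$$\dot V_i\le-\alpha_iV_i+u^Ty\ \text{ in parameterization } i,\qquad P_j\le\mu_{ij}P_i . \tag{5}$$
The best constants $\mu_{ij}$ for given $P_i$ always satisfy the triangle inequality above. By the positive real lemma, a minimal strictly positive real parameterization admits $\alpha_i>0$. Negative $\alpha_i$ allow parameterizations that are not positive real, or are unstable.

## 3. Switching conditions for extracting energy from the feed-forward loop

We introduce two quantities. The first depends only on the law and the storage data. The second depends on the law and the plant.

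Let $N_j(t)$ count the switches into parameterization $j$. Let $\Lambda_j$ be its compensator, the predictable increasing process starting at zero for which $N_j-\Lambda_j$ is a local martingale. Put $\Gamma(t)=t+\sum_j\Lambda_j(t)$. There are predictable densities $\ell_j\in[0,1]$ with $dt=\ell_0\,d\Gamma$ and $d\Lambda_j=\ell_j\,d\Gamma$ [15, §I.3]. Define

$$\rho_j(t)=\mu_{\sigma(t-)j}-1,\qquad b=\sum_{j=1}^p\rho_j\ell_j-\alpha_{\sigma(t-)}\ell_0,\qquad q=\sum_{j=1}^p\rho_j^2\ell_j ,$$

$$H(t)=\int_0^t\frac{b_+^2}{b_++q}\,d\Gamma,\qquad 0/0:=0 . \tag{6}$$

Let $H^i$ be the part of this integral over the times at which $\sigma(t-)=i$. The integrand is homogeneous of degree one in $(b,q)$. So if the law has *hazard rates*, $d\Lambda_j=\lambda_j\,dt$, one may evaluate (6) with $\ell_j=\lambda_j$, $\ell_0=1$ and $d\Gamma=dt$.

Next, let $k\ge0$ and $T\ge1$ be integers. A *probe* on $[k,k+T]$ is an input whose response from $x(k)=0$ has energy $e\le1$ almost surely on that interval. Define

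$$\pi_k(\varepsilon,T)=\operatorname*{ess\,sup}_{\text{probes on }[k,k+T]}\mathbb E\,[\,g+\varepsilon e\mid\mathcal F_k\,],$$

$$\nu=\sup\Big\{\varepsilon\in\mathbf Q:\ \sum_k\pi_k(\varepsilon,T)<\infty\ \text{ for every }T\Big\}. \tag{7}$$

Each $\pi_k$ is nonnegative, is nondecreasing in $\varepsilon$, and vanishes for $\varepsilon\le-1/2$. The random variable $\nu$ is an asymptotic passivity index. It involves only finite horizons and zero initial states.

The first lemma is standard.

**Lemma 1** (*exponential supermartingale*). For bounded predictable processes $z_j>-1$,
$$L(t)=\exp\sum_j\Big(\int_0^t\log(1+z_j)\,dN_j-\int_0^tz_j\,d\Lambda_j\Big)$$
is a positive supermartingale. In particular, $\mathbb P(\sup L\ge R)\le1/R$.

**Proof**: Write $L=e^{-a}X$, where $a=\sum_j\int z_j\,d\Lambda_j$ and $dX=X_-\sum_jz_j\,dN_j$. Integration by parts gives
$$dL=e^{-a}X_-\sum_jz_j\,d(N_j-\Lambda_j)+X_-\big(e^{-a}da+de^{-a}\big).$$
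The first term defines a local martingale. The last bracket has no continuous part, and its jumps are $e^{-a_-}\big(e^{-\Delta a}(1+\Delta a)-1\big)\le0$. So $L$ is a positive local supermartingale with $L(0)=1$, and hence a supermartingale. □

Call an event $E$ *profitable* for a plant if the following holds. For every time $t_0$, every $\mathcal F_{t_0}$-measurable state at that time, and all $\delta,R>0$, there are a deterministic $t_1>t_0$ and an input on $[t_0,t_1]$ such that

$$g_{[t_0,t]}\ge-\delta\ \text{ for all }t\in[t_0,t_1],\qquad\mathbb P\big(E\cap\{g_{[t_0,t_1]}<R\}\big)\le\delta . \tag{8}$$

**Lemma 2** (*from gains to unbounded states*). Suppose that $D_i+D_i^T\ge0$ and $B_i\ne0$ for all $i$. Let $E_1,E_2,\dots$ be profitable. For every $x_0$ and $\gamma>0$, there is a Popov input with constant $\gamma$ whose state is unbounded almost surely on $\bigcup_sE_s$.

**Proof**: In wave variables, $\dot x=\tilde A_\sigma x+\tilde B_\sigma v$ with $\tilde B_i=B_i(I+D_i)^{-1}\neq0$. Choose a unit vector $\zeta$ with $\tilde B_i^T\zeta\ne0$ for all $i$. Consider the pulse
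$$v=a\,\tilde B_\sigma^T\zeta/|\tilde B_\sigma^T\zeta|,\qquad a>0,$$
applied for one unit of time. By (4), its cost never exceeds $a^2/4$. During the pulse $\zeta^T\dot x\ge ca-K|x|$, with $c,K>0$ depending only on the plant. Integrating shows that $\sup|x|\ge ca/(2+K)$ on this interval.

Choose a sequence $s(1),s(2),\dots$ in which every index occurs infinitely often. At stage $r$, apply (8) to $E_{s(r)}$ with $\delta=\gamma2^{-r}$ and $R=r$. If the final gain is at least $r$, follow it by the pulse with $a=2\sqrt r$. Otherwise set $u=0$ for one unit of time.

The net loss within stage $r$ never exceeds $\gamma2^{-r}$, so (2) holds. By the Borel–Cantelli lemma, almost surely on $E_s$ the pulse is applied at all but finitely many stages with $s(r)=s$. □

For each $i$, consider the first-order test plant

$$\dot x=-\tfrac12\alpha_\sigma x+u,\qquad y=\mu_{i\sigma}\,x . \tag{9}$$

It belongs to $\mathcal C(\alpha,\mu)$, with $P_j=\mu_{ij}$ and equality in the first part of (5).

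**Lemma 3** (*gains from the test plant*). The event $E=\{H^i(\infty)=\infty\}$ is profitable for the plant (9).

**Proof**: Let $x^f$ be the free motion from $x(t_0)$. On $[t_0,t_0+1]$, the input $u=-x^f$ gives $x(t)=(t_0+1-t)x^f(t)$ and $uy\le0$. We may therefore assume $x(t_0)=0$.

*An ideal strategy.* Put $\kappa=1/(2\bar\mu)$ and
$$f=\kappa\,\frac{b_+}{b_++q}\,\mathbf 1_{\{\sigma(t-)=i,\ t>t_0\}},\qquad S(t)=\mu_{i\sigma(t)}-\int_0^t\alpha_\sigma\mu_{i\sigma}\,ds .$$
Since $f$ vanishes unless $\sigma(t-)=i$,
$$X(t):=\int_{t_0}^tf\,dS=\int_{t_0}^tf\Big(\sum_j\rho_j\,dN_j-\alpha_i\,ds\Big).$$
Apply Lemma 1 with $z_j=e^{-f\rho_j}-1$. As $|f\rho_j|\le1$, we have $z_j\le-f\rho_j+f^2\rho_j^2$. Using also $\kappa\le 1/2$,
$$\log L(t)\ge-X(t)+\int_{t_0}^t(fb-f^2q)\,d\Gamma\ge-X(t)+\frac\kappa2\big(H^i(t)-H^i(t_0)\big).$$
Thus $X$ is almost surely bounded below, and $X(t)\to\infty$ almost surely on $E$. Choose $M>0$, $\theta>0$ and $t_1$, in this order, so that
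$$\mathbb P(\inf X<-M)\le\delta/3,\qquad\theta(M+1+\bar\mu)<\delta,$$
$$\mathbb P\big(E\cap\{\theta(X(t_1)-1-\bar\mu)<R\}\big)\le\delta/3 .$$

*Its implementation.* There is an adapted process $\xi$ with Lipschitz paths, $0\le\xi\le1$ and $\xi(t_0)=0$, such that
$$\mathbb P\Big(\int_{t_0}^{t_1}|\xi^2-f|\,|dS|>1\Big)\le\delta/3 . \tag{10}$$
To see this, give the predictable subsets of $\Omega\times(t_0,t_1]$ the finite measure
$$\mathbb P(d\omega)\,|dS|\Big/\Big(1+\int_{t_0}^{t_1}|dS|\Big).$$
Linear combinations of indicators of sets $F\times(s,t]$, $F\in\mathcal F_s$, are dense in its $L^1$ space. Each such indicator is a bounded pointwise limit of adapted trapezoids that rise just after $s$ and fall just after $t$. Approximate $\sqrt f$ in this way and truncate to $[0,1]$. This gives (10).

Now impose $x=\sqrt{2\theta}\,\xi$ through $u=\dot x+\frac12\alpha_\sigma x$. The energy balance of (9), including the jumps of its storage function, is
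$$g_{[t_0,t]}=\theta\Big(\int_{t_0}^t\xi^2\,dS-\mu_{i\sigma(t)}\xi(t)^2\Big).$$
Outside the event in (10), this is at least $\theta(X(t)-1-\bar\mu)$. Finally, set $u=0$ from the first time, if any, at which the gain equals $-\delta$. This rule is not triggered outside the exceptional events, and (8) follows. □

For a general plant, the state left by earlier inputs cannot be removed free of charge. The next lemma makes its removal unnecessary.

**Lemma 4** (*reinvestment of gains*). Suppose that all $D_i+D_i^T\ge0$. Let $0\le\eta\le1/2$ and $\varepsilon<\eta$. For integers $0\le l<T$, put
$$E(\varepsilon,T,l)=\Big\{\sum_{k\equiv l\ (\mathrm{mod}\ T)}\pi_k(\varepsilon,T)=\infty\Big\}.$$
For every $t_0$, every $\mathcal F_{t_0}$-measurable state and every $\delta>0$, there is an input on $[t_0,\infty)$ for which
$$J(t):=g_{[t_0,t]}+\eta\,e_{[t_0,t]}$$
is never below $-\delta$ and tends to infinity almost surely on $E(\varepsilon,T,l)$.

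**Proof**: By (4), $g+\eta e=a\|w\|^2-a'\|v\|^2$ with constants $a,a'\in[0,\frac12]$. Apply $v=0$ until the first integer $k_0\ge t_0$ congruent to $l$. Then $J\ge0$ up to $k_0$. From now on, $k$ runs through $k_0,k_0+T,\dots$.

Probes can be pasted along countable $\mathcal F_k$-measurable partitions. So there is a probe on $[k,k+T]$, with waves $v_k,w_k$, gain $\hat g_k$ and energy $\hat e_k$, such that
$$\beta_k:=\mathbb E[\hat g_k+\varepsilon\hat e_k\mid\mathcal F_k]\ge\big(\pi_k(\varepsilon,T)-2^{-k}\big)_+ .$$

Let $\theta=\min\{1/4,(\eta-\varepsilon)/8\}$. We define positive $\mathcal F_k$-measurable variables $Z_k$ recursively, starting from $Z_{k_0}=\delta$. On $[k,k+T]$, apply $v=\pm\sqrt{\theta Z_k}\,v_k$, with an $\mathcal F_k$-measurable sign to be chosen. By linearity,
$$w=\sqrt{\theta Z_k}\,(h_k\pm w_k),$$
where $h_k$ comes from the state $x(k)$ and does not depend on the sign. The increment of $J$ over the interval is at least $\theta Z_k\xi_k^\pm$, where
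$$\xi_k^\pm=a\min\big\{\|h_k\pm w_k\|^2,\ 2\|w_k\|^2\big\}-a'\|v_k\|^2 .$$

The truncation gives $|\xi_k^\pm|\le2\hat e_k\le2$, whatever the state. The two numbers $\|h_k\pm w_k\|^2$ sum to at least $2\|w_k\|^2$, and so do their truncations. Therefore
$$\tfrac12(\xi_k^++\xi_k^-)\ge\hat g_k+\eta\hat e_k .$$
Choose the sign that gives the larger conditional expectation, and call the resulting variable $\xi_k$. Then
$$\mathbb E[\xi_k\mid\mathcal F_k]\ge\beta_k+(\eta-\varepsilon)\,\mathbb E[\hat e_k\mid\mathcal F_k],\qquad\xi_k^2\le4\hat e_k . \tag{11}$$

Set $Z_{k+T}=Z_k(1+\theta\xi_k)$. By induction $J(k)\ge Z_k-\delta$. Since $a'\|v_k\|^2\le1$,
$$J(t)\ge(1-\theta)Z_k-\delta\quad\text{on }[k,k+T].$$

It remains to show that $Z_k\to\infty$ on the given event. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. By (11) and the choice of $\theta$,
$$\mathbb E\big[Z_{k+T}^{-1}\mid\mathcal F_k\big]\le(1-\theta\beta_k)Z_k^{-1}\le e^{-\theta\beta_k}Z_k^{-1}.$$
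So $Z_k^{-1}\exp\big(\theta(\beta_{k_0}+\beta_{k_0+T}+\dots+\beta_{k-T})\big)$ is a positive supermartingale, and is almost surely bounded. On $E(\varepsilon,T,l)$ the exponent tends to infinity, hence so does $Z_k$. □

The last lemma, and Theorem 2, use the following assumptions.

**A.1**. Each $(A_i,B_i,C_i)$ is controllable and observable.

**A.2**. $D_i+D_i^T>0$ for all $i$.

**A.3**. Consecutive switching instants are at least $\tau$ apart, for some constant $\tau>0$.

The constant $\tau$ may be arbitrarily small. Under A.3 we take it as the unit of time, also in (7). No parameterization is assumed to be stable or positive real.

**Lemma 5** (*estimates on a unit interval*). Under A.1–A.3 there is a constant $K$, depending only on the plant, such that for every integer $k\ge0$:

**(i)** Every trajectory satisfies $\sup_{[k,k+1]}|x|^2\le Ke_k$.

**(ii)** Every $\mathcal F_k$-measurable state $x(k)$ can be steered to $x(k+1)=0$ by an input with energy at most $K|x(k)|^2$.

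**(iii)** For a Popov input, $Q_k:=W(k)+|x(k)|^2$ satisfies $e_k+Q_{k+1}\le KQ_k$.

**Proof**: The interval contains a subinterval of length $1/2$ with no switch in its interior. Observability bounds the state there in terms of $e_k$. The state equation propagates the bound in both directions, which proves (i).

For (ii), start the minimum-norm control that reaches zero in time $1/2$ in the current parameterization. If a switch interrupts it, restart in the new parameterization. By A.3 the second attempt is completed. Then set $u=0$. This input does not anticipate the law.

For (iii), (2) and (3) give $c\int_k^t|u|^2\le W(k)+K\int_k^t|x|^2$. The state equation gives $|x(t)|^2\le K\big(|x(k)|^2+\int_k^t|u|^2\big)$ for $t\le k+1$. By Gronwall's inequality, $\sup_{[k,k+1]}|x|^2$ and $\int_k^{k+1}|u|^2$ are bounded by multiples of $Q_k$. So are $e_k$ and $W(k+1)\le W(k)+e_k/2$. □

## 4. Hyperstability and asymptotic hyperstability

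The first theorem needs none of A.1–A.3.

**Theorem 1**. Let storage data and a switching law be given.

**(i)** For every plant in $\mathcal C(\alpha,\mu)$, every $x_0$ and every Popov input, the state is bounded almost surely on $\{H(\infty)<\infty\}$.

**(ii)** Let $H_\varepsilon$ be the integral (6) with each $\alpha_i$ replaced by $\alpha_i-\varepsilon$, where $\varepsilon>0$. On $\{H_\varepsilon(\infty)<\infty\}$, the state in (i) is also almost surely square integrable.

**(iii)** For the test plant (9), every $x_0$ and every $\gamma>0$, there is a Popov input with constant $\gamma$ whose state is unbounded almost surely on $\{H^i(\infty)=\infty\}$.

Consequently, all plants in $\mathcal C(\alpha,\mu)$ are hyperstable under $\sigma$ if and only if $H(\infty)<\infty$ almost surely.

**Proof**: Put $Y=1+W+V_\sigma(x)$. The process $f(t)=V_{\sigma(t-)}(x(t))/Y(t-)$ is predictable with values in $[0,1]$. By (5),
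$$\frac d{dt}\log Y\le-\alpha_\sigma f\ \text{ between switches},\qquad Y\le Y_-(1+f\rho_j)\ \text{ at a switch into }j .$$
Apply Lemma 1 with $z_j=\sqrt{1+f\rho_j}-1$. Then $2z_j=f\rho_j-z_j^2$ and $z_j^2\ge f^2\rho_j^2/(4\bar\mu)$. Hence
$$\frac12\log\frac{Y(t)}{Y(0)}\le\log L(t)+\frac12\int_0^t\Big(fb-\frac{f^2q}{4\bar\mu}\Big)d\Gamma .$$
The integrand is at most $b_+$. When $q>0$, it is also at most $\bar\mu b_+^2/q$. It is therefore at most $2\bar\mu b_+^2/(b_++q)$, and
$$Y(t)\le Y(0)\,L(t)^2e^{2\bar\mu H(t)} . \tag{12}$$
Since $L$ is almost surely bounded, (i) follows.

For (ii), add $\varepsilon\int_0^tV_\sigma(x)\,ds$ to $Y$. The same argument gives (12) with $H_\varepsilon$ in place of $H$.

Part (iii) follows from Lemmas 2 and 3. The final assertion follows because $H=\sum_iH^i$. □

**Corollary 1** (*strictly positive real parameterizations*). Let $\alpha_i=\alpha>0$ and $\mu_{ij}=\mu>1$ for $i\ne j$, and put $\lambda_*=\alpha/(\mu-1)$. Write the total hazard as $\sum_jd\Lambda_j=\lambda(t)\,dt+d\Lambda^s$, where $\Lambda^s$ is singular and includes the atoms. All plants in $\mathcal C(\alpha,\mu)$ are hyperstable if and only if

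$$\int_0^\infty\Big(\sqrt{\lambda(t)}-\sqrt{\lambda_*}\Big)_+^2dt+\Lambda^s(\infty)<\infty\quad\text{almost surely.} \tag{13}$$

**Proof**: The measure $d\Lambda_j$ does not charge the predictable set $\{\sigma(t-)=j\}$, since $dN_j$ does not. So (6) becomes
$$H(\infty)=(\mu-1)\int_0^\infty\frac{(\lambda-\lambda_*)_+^2}{(\lambda-\lambda_*)_++(\mu-1)\lambda}\,dt+\frac{\mu-1}{\mu}\Lambda^s(\infty).$$
For $\lambda>\lambda_*$, the denominator lies between $(\mu-1)\lambda$ and $\mu\lambda$. Also, $(\lambda-\lambda_*)^2/\lambda$ lies between one and four times $(\sqrt\lambda-\sqrt{\lambda_*})^2$. □

**Examples**. Items (a)–(c) use the data of Corollary 1.

(a) For a deterministic law, $\Lambda^s(\infty)$ is the number of switches. So (13) fails whenever switching never ends, whatever the residence times. The test plants here have the same Hurwitz matrix $A$ in all parameterizations.

(b) Let the parameterizations be visited cyclically, with independent, identically distributed residence times and the natural filtration. Then the left side of (13) is a sum of independent, identically distributed nonnegative terms. It is finite exactly when the residence time has a density with hazard function at most $\lambda_*$ almost everywhere. Exponential residence times of mean at least $1/\lambda_*$ satisfy this. No bounded distribution does, however large its mean.

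(c) If $\lambda(t)=\lambda_*+(1+t)^{-\beta}$ with $\beta>0$ and $\Lambda^s=0$, then (13) holds exactly when $\beta>1/2$. Here $b>0$ at all times, so the device always has bets with positive expected gain. For $\beta>1/2$, it cannot turn them into instability while respecting (2).

(d) Let $p=2$, $\alpha_1>0>\alpha_2$ and $\mu_{21}<1<\mu_{12}$. Let parameterization $i$ be left at a constant hazard rate $r_i>0$. The whole class is hyperstable if and only if
$$r_1\le\frac{\alpha_1}{\mu_{12}-1}\qquad\text{and}\qquad r_2\ge\frac{|\alpha_2|}{1-\mu_{21}} .$$
For this class, the minimum and maximum residence times of [1] become a maximum and a minimum hazard rate.

An individual plant may tolerate more laws than its whole class does. The next theorem determines which laws make it $L^2$-hyperstable.

**Theorem 2**. Assume A.1–A.3, and let $\nu$ be the index (7). Fix any $x_0$ and $\gamma>0$ in (1)–(2).

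**(i)** For every Popov input, almost surely on $\{\nu>0\}$, the signals $u,y,x$ are square integrable and $x(t)\to0$.

**(ii)** There is a Popov input with $\int_0^\infty|x|^2dt=\infty$ almost surely on $\{\nu\le0\}$.

**(iii)** There is a Popov input whose state is unbounded almost surely on $\{\nu<0\}$.

Consequently, the plant is $L^2$-hyperstable under $\sigma$ if and only if $\nu>0$ almost surely.

**Proof**: (i) Fix a Popov input, a rational $\varepsilon\in(0,\frac12]$ and an integer $T$. By Lemma 5(iii), each $e_k$ and $Q_k$ is a bounded random variable, so all expectations below are finite.

On $[k,k+T]$, subtract from the trajectory the one given by Lemma 5(ii), continued by zero after $k+1$. The difference starts from the zero state and agrees with the original trajectory after $k+1$. By Lemma 5(ii)–(iii), its energy is at most $K_TQ_k$ for a constant $K_T$. Divided by $\sqrt{K_TQ_k}$, it is a probe; where $Q_k=0$, take the zero probe.

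By Lemma 5(i)–(ii), the subtraction changes $g+\varepsilon e$ by at most $K_1e_k$, where $K_1$ does not depend on $T$ or $\varepsilon$. Hence
$$\mathbb E\Big[\sum_{j=k}^{k+T-1}(g_j+\varepsilon e_j)\,\Big|\,\mathcal F_k\Big]\le K_T\,\pi_k(\varepsilon,T)\,Q_k+K_1\mathbb E[e_k\mid\mathcal F_k]. \tag{14}$$

Each unit interval lies in $T$ such windows but incurs the error $K_1e_k$ only once. To use this, choose $T$ with $\varepsilon(T-1)\ge K_1+1$ and set
$$U_k=\sum_{j=0}^{T-1}\Big(W(k+j)+\varepsilon(T-1-j)\,e_{k+j}\Big),\qquad Y_k=\mathbb E[U_k\mid\mathcal F_k].$$
Since $W(j+1)-W(j)=g_j$,
$$U_{k+1}-U_k=\sum_{j=k}^{k+T-1}(g_j+\varepsilon e_j)-\varepsilon Te_k .$$
Also $Y_k\ge W(k)+\mathbb E[e_k\mid\mathcal F_k]$, which dominates a positive multiple of $Q_k$ by Lemma 5(i). So (14) gives a constant $K'$ with
$$\mathbb E[Y_{k+1}+e_k\mid\mathcal F_k]\le\big(1+K'\pi_k(\varepsilon,T)\big)Y_k .$$

We finish as in Robbins and Siegmund [16]. Divide by the $\mathcal F_k$-measurable product $\Pi_k=\prod_{j\le k}(1+K'\pi_j(\varepsilon,T))$, take expectations and sum over $k$. This yields
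$$\mathbb E\sum_ke_k/\Pi_k\le\mathbb EY_0<\infty .$$
Where $\sum_k\pi_k(\varepsilon,T)<\infty$, the products are bounded, so $\sum_ke_k<\infty$ almost surely. Countably many such events cover $\{\nu>0\}$. Lemma 5(i) then gives $x\in L^2$ and $x(t)\to0$.

(ii) We construct the input in stages $r=1,2,\dots$, of deterministic lengths at least one. Put $\eta_r=\min\{\gamma,1\}2^{-r-1}$ and choose a rational $\varepsilon_r\in(0,\eta_r)$. By (7), the events $E(\varepsilon_r,T,l)$ cover $\{\nu\le0\}$. Select finitely many of them, say $M_r\ge1$, that cover it up to probability $2^{-r}$.

In stage $r$, run the corresponding inputs of Lemma 4 one after another, with $\eta=\eta_r$ and $\delta=\eta_r/M_r$. Run each long enough that its $J$ ends above 1 on its event, except with probability $2^{-r}/M_r$. As soon as the energy accumulated in the stage reaches 1, override these inputs by $u=0$ until the stage ends.

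Before the override, the gain in the stage is at least $-\eta_r-\eta_re\ge-2\eta_r$. Afterwards it is constant. Since $\sum_r2\eta_r\le\gamma$, this is a Popov input.

Because $J\le e$, the stage has energy at least 1 on $\{\nu\le0\}$, except with probability $2^{1-r}$. By the Borel–Cantelli lemma, the total energy is infinite almost surely on that event. By (2) and (3), so is $\int_0^\infty|x|^2dt$.

(iii) The event $\{\nu<0\}$ is covered by the events $E(\varepsilon,T,l)$ with $\varepsilon$ rational and negative. Each is profitable, by Lemma 4 with $\eta=0$. Apply Lemma 2. □

**Remark**. For a deterministic law, $\pi_k(\varepsilon,T)=(\varepsilon-\nu_{k,T})_+$, where $\nu_{k,T}$ is the infimum of $-g/e$ over nonzero inputs on $[k,k+T]$ from the zero state. Thus $\nu=\inf_T\liminf_k\nu_{k,T}$.

For a two-sided stationary law with its natural filtration, ergodic under the unit shift, the series in (7) converges only if its terms vanish. Then $\nu$ is the largest constant with $\mathbb E\int u^Ty\,dt\ge\nu\,\mathbb Ee$ for all probes, and the criterion reduces to strict passivity in the mean.

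On $\{\nu=0\}$, Theorem 2 decides square integrability. It does not decide boundedness or mere convergence to zero.

We finally return to the laws considered in [1]. Assume A.2. Let parameterization 1 be minimal and strictly positive real, so that it has a storage function $V_1$ as in (5) with $\alpha_1>0$. The other parameterizations are otherwise arbitrary.

Let $V_a(x)$ be the available storage of parameterization 1, that is, the supremum of the gains obtainable from $x$ on finite intervals. It is a quadratic form with $0\le V_a\le V_1$ and $\dot V_a\le u^Ty$ [3]. For $j\ne1$, let $T_j^*$ be the supremum of the real numbers $T>0$ for which
$$F_T(u):=\int_0^Tu^Ty\,dt-V_a(x(T))\ge0 \tag{15}$$
along all trajectories of parameterization $j$ with $x(0)=0$. By (3), $T_j^*>0$. Padding an input with zeros at the beginning shows that (15) holds for every $T<T_j^*$.

Given finite $T_j>0$, call a law an *excursion law* if it starts in parameterization 1, and each visit to $j\neq1$ lasts at most $T_j$ and is followed by a return to 1.

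**Theorem 3**. In this setting:

**(i)** If $T_j<T_j^*$ for all $j\ne1$, there is $\lambda_0>0$ with the following property. Under every excursion law that leaves parameterization 1 at a hazard rate of at most $\lambda_0$, the plant is $L^2$-hyperstable, and $x(t)\to0$ almost surely for every Popov input.

**(ii)** If $T_j>T_j^*$ for some $j$, then for every $\lambda_0>0$ there is such a law under which the plant is not hyperstable. Its minimum residence time in parameterization 1 can be taken arbitrarily large.

**Proof**: (i) We first show that the nonnegative form $F_{T_j}$ is coercive on $L^2$. By A.2 it is a coercive form plus a compact one, so it suffices to exclude a nonzero null vector. Pad such a vector with zeros at the beginning, to an interval of length $T\in(T_j,T_j^*)$. It then minimizes $F_T$, and so satisfies the Euler equations
$$(D_j+D_j^T)u=-C_jx-B_j^T\psi,\qquad\dot x=A_jx+B_ju,\qquad\dot\psi=-A_j^T\psi-C_j^Tu .$$
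These have constant coefficients, so $u$ is analytic. It vanishes on an interval, and is therefore zero.

Put $V=(1-\eta)V_a+\eta V_1$ and $\alpha=\eta\alpha_1$. For small $\eta>0$, the forms remain coercive with $V$ in place of $V_a$. By padding, they are so uniformly for all durations up to $T_j$. The function $V$ is positive definite, and $\dot V\le-\alpha V+u^Ty$ in parameterization 1.

During an excursion $[s,s']$, split the motion into its free and forced parts, and absorb the cross terms by coercivity. This gives constants $c>0$ and $\mu>1$ with
$$V(x(s'))+g_{[s,s']}+c\int_s^{s'}|x|^2dt\le\mu V(x(s)). \tag{16}$$
Decrease $c$ so that $c|x|^2\le\alpha V(x)/2$, and set $\lambda_0=\alpha/(2\mu-2)$.

For a Popov input, let $Y=W+V(x)+c\int_0^t|x|^2ds$ while parameterization 1 is active. Then $\dot Y\le-\alpha V/2$. During an excursion beginning at $s$, hold $Y$ at the value $Y(s-)+(\mu-1)V(x(s))$. By (16), $Y$ does not jump upwards at the return. If $N$ counts the departures from parameterization 1 and $\Lambda$ is its compensator, then
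$$0\le Y(t)\le Y(0)+(\mu-1)\int_0^tV(x)\,d(N-\Lambda).$$
The right side is a nonnegative local martingale, so it is almost surely bounded. Parameterization 1 is active at arbitrarily large times, hence $x\in L^2$. Item 4 of Section 2 gives the rest.

(ii) Take an input that violates (15) for $T=T_j$. Continue it in parameterization 1 for a time $T'$, extracting nearly all the available storage. The resulting trajectory starts from zero and has gain $G>0$. Let $v_*,w_*$ be its waves.

Let the law alternate between 1 and $j$. Each visit to $j$ lasts $T_j$. Each visit to 1 lasts a fixed time, at least $T'$, plus an independent exponential time of rate $\lambda_0$.

At each entry into $j$, apply $v=\pm av_*$ for the time $T_j+T'$, where $a^2\|v_*\|^2=4W$. Use $u=0$ at all other times. By (4), this is a Popov input. The parameterizations over each such interval are known at its start. So the sign can be chosen to make the cross term in $\|w\|^2$ with the free response nonnegative.

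The gain on the interval is then at least $a^2G=4GW/\|v_*\|^2$. Thus $W$ and the successive gains grow at least geometrically. By (3), each gain is at most $K\int|x|^2dt$ over an interval of fixed length. Hence $x$ is unbounded. □
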